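\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\ex}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathcal K}
\newcommand{\pp}{\mathbf p}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\sgn}{\operatorname{sgn}}
\def\para#1{\vskip 0.4\baselineskip\noindent{\bf #1}}

\begin{document}
\title{The Curse of Dimensionality for Approximate Markov Equilibria of Non-Zero-Sum Stochastic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies the cost of solving two-player stochastic differential games on the $d$-dimensional torus with controlled drift, identity diffusion matrix, unit horizon, and data whose derivatives up to a fixed order are bounded by one. The task is to approximate the payoffs of any one $\e$-equilibrium in Markov strategies, for a uniformly distributed initial state. For $d\ge11$ and $\e$ below a fixed negative power of $d$, we prove that every randomized algorithm needs $\e^{-c_0d}$ evaluations of the data in the worst case, while a Markov chain approximation needs at most $\e^{-4d}$. For the zero-sum games of the same class, $O(\e^{-15})$ evaluations suffice in every dimension. The lower bound holds even when every instantaneous game has a unique equilibrium given by an explicit formula. Furthermore, with $1/\e$ written in unary, the problem is PSPACE-complete for data given by circuits, and P-hard in dimension $11$ for tabulated data.

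\vskip 0.2in \noindent{\bf Key Words.} Non-zero-sum game, Markov chain approximation, curse of dimensionality, Nash equilibrium, computational complexity.
\end{abstract}

\section{Introduction}

Feedback equilibria of non-zero-sum stochastic differential games are described by systems of nonlinear parabolic equations. With nondegenerate uncontrolled noise, their existence is classical \cite{BG,BF}, but closed forms are rare. A standard numerical remedy is to replace the diffusion by a Markov chain on a lattice \cite{KD,Ku}.

Bui, Cheng, Jin, and Yin \cite{BCJY} applied this method to two competing insurers, solving a static game at each node. They ended with three obstacles that concern games in general. The lattice grows too fast with the dimension, parallel hardware helps too little, and the search for equilibria consumes too much memory. They left the design of a more efficient method open. It is natural to ask which of these obstacles belong to the method and which belong to the problem.

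For a single decision maker, the lattice can often be avoided. Chow and Tsitsiklis \cite{CT} proved an exponential lower bound for deterministic dynamic programming, but Rust \cite{Ru} showed that randomization removes it under regularity assumptions. Multilevel Picard methods solve semilinear parabolic equations at a cost polynomial in $d$ and $1/\e$ when the Lipschitz constant of the nonlinearity is suitably bounded \cite{EHJK,HJK,NNW,PT26}. For non-zero-sum games, mesh-free methods include fictitious play \cite{HH,AAL} and Monte Carlo formulas for special models \cite{TT}.

The known hardness results concern discrete models; see \cite{PT} for Markov decision processes, \cite{CDT,Rub} for bimatrix games, and \cite{DGZ,FKPP} for stationary equilibria of Markov games. Their difficulty comes from a fixed-point problem or from the ability to steer the state. Neither source is present in a finite-horizon diffusion game with explicit instantaneous equilibria, unit noise, and drift bounded by one. In such a game the players can change the law of the whole path only by a bounded amount of relative entropy.

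In this work, we show that these games are nevertheless intractable. The contributions are as follows. First, the randomized cost of finding the payoffs of a Markov $\e$-equilibrium is $\e^{-\Theta(d)}$ for $d\ge 11$ and $\e$ polynomially small in $d$. Thus Markov chain approximation is optimal up to a constant factor in the exponent. For zero-sum games under the same assumptions, the cost is polynomial in $1/\e$ and independent of $d$. Second, the problem is PSPACE-complete. Polynomial memory suffices, but equilibria need not have circuits of polynomial size unless $\mathrm{PSPACE}\subset\mathrm{P/poly}$. Third, in a fixed dimension the problem is P-hard, so it has no highly parallel algorithm unless $\mathrm P=\mathrm{NC}$. These are worst-case statements about the class of games in Section \ref{sec:form}, which does not contain the particular insurance model of \cite{BCJY}.

The lower bounds are the main results. Their difficulty is that an $\e$-equilibrium may behave arbitrarily on a set of measure comparable to $\e$, which contains exponentially many lattice cells. A mechanism that amplifies a signal also amplifies these errors. We construct a game in which each player copies some actions of the other, so that one value function approximately solves a parabolic equation with very fast transport. This equation carries out an algebraic computation and removes its own errors after every step.

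Several ingredients are borrowed. Imitation is a familiar device in static games \cite{MT}, and error-correcting codes were used for approximate equilibria by Rubinstein \cite{Rub}. Evaluating a polynomial along random lines goes back to \cite{BeF}, and its combination with the recurrences of \cite{Sha,She} appears in \cite{TV}. The polynomial summation bound adapts \cite{JKRS,AW}. Mixing by shear is Taylor's mechanism \cite{Ta}, and the zero-sum algorithm is a version of \cite{HJK}.

Section \ref{sec:form} gives the formulation and the main theorems. Section \ref{sec:num} presents the algorithms and their error bounds. Section \ref{sec:con} converts polynomial recurrences into games. Section \ref{sec:exam} obtains the lower bounds from three examples, and Section \ref{sec:rem} lists some open questions.

\section{Formulation}\label{sec:form}

Fix an integer $r\ge1$. The letter $K$ denotes constants that depend at most on $r$. Let $\TT^d=\rr^d/\mathbb Z^d$ and $U=[-1,1]^3$, and let $e_1,\dots,e_d$ be the coordinate vectors.

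\subsection{Game Model}
Players 1 and 2 choose actions $u,u'\in U$. The state and the payoffs are
\[
dX(t)=b(t,X(t),u,u')\,dt+dW(t),\qquad J_k=\ex\int_0^1f_k(t,X(t),u,u')\,dt,\quad k=1,2,
\]
where $W$ is a standard $d$-dimensional Brownian motion and $X(0)$ is uniform on $\TT^d$. The class $\mathcal G_d$ consists of the games in which $b$ is affine in $(u,u')$ and $b,f_1,f_2$ are $C^r$ on $[0,1]\times\TT^d\times U^2$, with derivatives of orders $0,\dots,r$ bounded by one in the Euclidean operator norm.

A {\em Markov strategy} $m_k$ is a Borel map from $[0,1]\times\TT^d$ to the probability measures on $U$. Under a pair $(m_1,m_2)$, the data are integrated against $m_1\otimes m_2$, and the law of $X$ is given by Girsanov's theorem.

\subsection{Nash Equilibrium}
\begin{defn}{\rm
A pair of Markov strategies is an {\em $\e$-equilibrium} if neither player gains more than $\e$ by switching to another Markov strategy. An {\em $\e$-solution} is a vector in $\rr^2$ whose components are within $\e$ of the payoffs of some $\e$-equilibrium.}
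\end{defn}

Only payoffs averaged over the initial state enter this definition. In particular, subgame perfection is not required.

The {\em static game} at $(t,x,p^1,p^2)$ has payoffs $b(t,x,u,u')\cdot p^k+f_k(t,x,u,u')$. We call a game {\em elementary} if two conditions hold. Each $f_k$ is a strictly concave quadratic in player $k$'s own action. Every static game has a unique equilibrium, whose coordinates are linear functions of $(p^1,p^2)$ truncated to $[-1,1]$, with coefficients depending only on $t$.

\subsection{Main Results}
Let $\mathrm{cost}(d,\e)$ be the least number of evaluations of $(b,f_1,f_2)$ with which some adaptive randomized algorithm returns an $\e$-solution with probability at least $2/3$, for every game in $\mathcal G_d$. All other computation is free.

\begin{thm}\label{main}
There are $c_0,K_0>0$, depending only on $r$, such that the following hold.
\begin{itemize}
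\item[\rm(i)] If $d\ge11$ and $0<\e\le d^{-K_0}$, then
\[
\e^{-c_0d}\le \mathrm{cost}(d,\e)\le\e^{-4d}.
\]
The lower bound holds already for elementary games. The upper bound is attained by a Markov chain approximation.
\item[\rm(ii)] For the games with $f_2=-f_1$, and for those with $f_2=f_1$, the cost is at most $K\e^{-15}$ for all $d\ge1$ and $0<\e<1$.
\end{itemize}
\end{thm}

For the next theorem, $d\ge11$ and $1/\e\ge d^{K_0}$ are integers written in unary. A game in $\mathcal G_d$ is presented by the values of its data, with error at most $(\e/d)^2$, on the grid of mesh $(\e/d)^2$. The values are either produced by a Boolean circuit or listed in a table. See \cite{AB} for the complexity classes.

\begin{thm}\label{comp}
\begin{itemize}
\item[\rm(i)] For games presented by circuits, an $\e$-solution can be found in polynomial space. Finding one is {\rm PSPACE}-hard, even for elementary games.
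\item[\rm(ii)] For elementary games in dimension $11$ presented by tables, finding an $\e$-solution is {\rm P}-hard under {\rm NC} reductions.
\item[\rm(iii)] Suppose that every elementary game presented by a circuit has an $\e$-equilibrium in which player 1's mean action is computed within $\e$, from the leading binary digits of $(t,x)$, by a Boolean circuit of size polynomial in the input length. Then $\mathrm{PSPACE}\subset\mathrm{P/poly}$.
\end{itemize}
\end{thm}

We use the following standard facts. The semigroup $P_s$ generated by $\frac12\Delta$ satisfies
\begin{equation}\label{heat}
\nabla P_sg(x)=s^{-1}\ex[g(x+W(s))W(s)],\qquad \|\nabla P_sg\|_p\le s^{-1/2}\|g\|_p\quad(p=2,\infty).
\end{equation}
The solution of the heat equation with zero initial value and bounded Borel source belongs to $W^{1,2}_p$ for all $p<\infty$ and has a continuous gradient \cite{LSU}. It\^o's formula applies to it along Brownian motion with bounded drift \cite{Kr}. By \eqref{heat} and contraction, solutions of this regularity also exist when the source is uniformly Lipschitz in $(v,\nabla v)$ and bounded at $(0,0)$.

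\section{Numerical Algorithms}\label{sec:num}

\begin{lem}\label{ver}
Let $H^1,H^2$ be bounded Borel functions and $v^k(t)=\int_t^1P_{s-t}H^k(s)\,ds$. Suppose that at each $(t,x)$ the pair $(m_1,m_2)(t,x)$ is a $\gamma$-equilibrium of the static game at $(t,x,\nabla v^1,\nabla v^2)$, with payoffs within $\gamma$ of $H^k(t,x)$. Then $(m_1,m_2)$ is a $3\gamma$-equilibrium and $|J_k-\iint H^k\,dx\,dt|\le\gamma$.
\end{lem}

\para{Proof.} For any strategies, It\^o's formula gives
\[
J_k-\iint H^k\,dx\,dt=\ex\int_0^1(b\cdot\nabla v^k+f_k-H^k)\,dt .
\]
The integrand lies in $[-\gamma,\gamma]$ under $(m_1,m_2)$. It is at most $2\gamma$ if player $k$ alone deviates. \qed

\subsection{Markov Chain Approximation}
Let $h=1/(2N)\le d^{-1/2}$ with $N$ an integer, $\delta=h^2$, and $t_j=j\delta$. At time $t_j$ the chain lives on $\mathcal S_j=jh(1,\dots,1)+2h\mathbb Z^d$ modulo one. It moves from $x$ to $x+h\omega$, $\omega\in\{-1,1\}^d$, with probability
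\[
2^{-d}\bigl(1+h\,b(t_j,x,u,u')\cdot\omega\bigr).
\]
The increment has mean $\delta b$ and second moment matrix $\delta I$, so the chain is locally consistent in the sense of \cite{KD}; compare also \cite{BDM}. For uniformly distributed $\omega$, put $\Pi V(x)=\ex V(x+h\omega)$ and $DV(x)=h^{-1}\ex[V(x+h\omega)\omega]$.

Fix a tolerance $\gamma\in(0,1)$. Backward induction for the chain reads
\begin{equation}\label{dp}
V^k_{1/\delta}=0,\qquad V_j^k=\Pi V^k_{j+1}+\delta H^k_j\quad\text{on }\mathcal S_j .
\end{equation}
Here we select any mixed $\gamma$-equilibrium of the static game at $(t_j,x,DV^1_{j+1}(x),DV^2_{j+1}(x))$, and $H^k_j(x)$ is within $\gamma$ of its payoff to player $k$. Extend the selected actions and $H^k$ as constants to $[t_j,t_{j+1})\times(x+[-h,h)^d)$.

\begin{thm}\label{chain}
For every selection, the extended strategies form an $\e$-equilibrium, and the lattice averages of $V^1_0,V^2_0$ form an $\e$-solution, with $\e=K(\gamma+\sqrt{dh})$.
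\end{thm}

\para{Proof.} We drop the index $k$. Let $R_n$ be the sum of $n$ independent copies of $\omega$. By \eqref{dp} and exchangeability,
\begin{equation}\label{duh}
DV_{j+1}(x)=\delta\sum_{1\le n<1/\delta-j}\frac{\ex[H_{j+n}(x+hR_n)\,hR_n]}{n\delta}.
\end{equation}
The $n$th fraction has norm at most $(n\delta)^{-1/2}\|H_{j+n}\|_\infty$. Also $\|H_j\|_\infty\le2+\|DV_{j+1}\|_\infty$ and $\delta\sum_{n\ge1}(n\delta)^{-1/2}e^{-16n\delta}\le\frac12$. By induction, $\|H_j\|_\infty\le4e^{16(1-t_j)}$. Thus $H$ and $DV$ are bounded by an absolute constant.

Let $v(t)=\int_t^1P_{s-t}H(s)\,ds$, and let $(t,y)$ lie in the cell of $(t_j,x)$. Take $n\ge2$ and $s\in[t_{j+n},t_{j+n+1})$, so that $|s-t-n\delta|\le\delta$. Put $Y=y+W(s-t)$ and $Y'=x+hR_n+h\Xi$, where $\Xi$ is independent and uniform on $[-1,1)^d$. By the local limit theorem for the binomial law \cite[Chapter VII]{Pe}, corresponding coordinates of $Y$ and $Y'$ are within $Kn^{-1/2}$ in total variation. Hence we can couple them with $\Pr(Y\ne Y')\le Kdn^{-1/2}$.

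On $\{Y=Y'\}$ we have $H(s,Y)=H_{j+n}(x+hR_n)$ and $|Y-y-hR_n|\le2h\sqrt d$. On the complement, take the scalar product with a unit vector and apply the Cauchy--Schwarz inequality. By \eqref{heat}, $\nabla P_{s-t}H(s)(y)$ therefore differs from the $n$th fraction in \eqref{duh} by at most
\[
K(n\delta)^{-1/2}\bigl(\sqrt{d/n}+\sqrt d\,n^{-1/4}+1/n\bigr)\le K\sqrt d\,\delta^{-1/2}n^{-3/4}.
\]
The times $s<t_{j+2}$ and the term $n=1$ contribute at most $K\sqrt\delta$. Summation gives
\[
|\nabla v(t,y)-DV_{j+1}(x)|\le K\sqrt d\,\delta^{1/4}=K\sqrt{dh}.
\]
The data vary by at most $K\sqrt{dh}$ on a cell, so Lemma \ref{ver} applies. Finally, the lattice average of $V_0$ equals $\iint H\,dx\,dt$. \qed

\para{Proof of the upper bounds in Theorems \ref{main}(i) and \ref{comp}(i).}
Take $\gamma=\e/K$ and $N=\lceil Kd/\e^2\rceil$. Since $DV$ is bounded, the static payoffs are $K$-Lipschitz in the actions. It therefore suffices to solve the bimatrix game on an action grid of mesh $\gamma/K$, with data known within $\gamma/K$. The number of evaluations is at most $K\e^{-6}N^{d+2}$. This is at most $\e^{-4d}$ when $K_0$ is large.

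To save memory, evaluate \eqref{dp} by depth-first recursion and recompute values whenever they are needed, in the spirit of \cite{KMS}. Solve each bimatrix game by a fixed enumeration of supports, and round $H_j^k$ to a fixed dyadic grid. The rule is deterministic, so repeated computations agree. The depth is $4N^2$, and each level stores one counter for $\omega$ and polynomially many numbers of polynomial length. \qed

\subsection{Zero-Sum Games}
\para{Proof of Theorem \ref{main}(ii).}
Restrict the actions to a grid of mesh $\e/K$. Let $H(t,x,p)$ be the mixed value of the matrix game $b\cdot p+f_1$, or its largest entry if $f_2=f_1$. Write $b=b_0+\sum_{j=1}^6(u,u')_jb_j$, where $|b_j|\le1$. Then $|H(t,x,0)|\le1$ and
\begin{equation}\label{lip}
|H(t,x,p)-H(t,x,p')|\le\sum_{j=0}^6|b_j(t,x)\cdot(p-p')|.
\end{equation}
For a random vector field $Z$, define
\[
\Gamma Z(t,x)=2\sqrt{1-t}\,H(s,y,Z(s,y))\,\mathcal N,\qquad s=t+(1-t)\Upsilon^2,\quad y=x+\sqrt{s-t}\,\mathcal N .
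\]
Here $\Upsilon$ is uniform on $[0,1]$, $\mathcal N$ is standard normal in $\rr^d$, and $\Upsilon,\mathcal N,Z$ are independent. Put
\[
\|Z\|=\sup_{t,x,|e|=1}\exp(-\beta(1-t))\bigl(\ex|e\cdot Z(t,x)|^2\bigr)^{1/2}.
\]
The density of $s$ is $\frac12((1-t)(s-t))^{-1/2}$. Using the same $(\Upsilon,\mathcal N)$ for two fields, we obtain from \eqref{lip}
\[
\|\Gamma Z-\Gamma Z'\|^2\le98\sqrt{\pi/(2\beta)}\,\|Z-Z'\|^2 .
\]
Choose $\beta$ so that the factor is $1/100$. Then $Z=\ex\Gamma Z$ has a deterministic solution $Z_*$ with $\|Z_*\|\le3$. By \eqref{heat}, $Z_*=\nabla v^1$ for $H^1=H(\cdot,\cdot,Z_*)$. Select optimal actions measurably and take $H^2=\mp H^1$. By Lemma \ref{ver}, it remains to estimate $\iint H^1$ within $\e/2$.

Let $Z_0=0$. Define $Z_n$ as the sum, over $0\le l<n$, of the averages of $16^{n-l}$ independent copies of $\Gamma Z_l-\one_{\{l\ge1\}}\Gamma Z_{l-1}$. Then $\ex Z_n=\ex\Gamma Z_{n-1}$. Separating bias and variance, we find that $a_n=\|Z_n-Z_*\|$ satisfies
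\[
a_n\le\tfrac1{10}a_{n-1}+2\cdot4^{-n}+\tfrac1{10}\sum_{l=1}^{n-1}4^{l-n}(a_l+a_{l-1}).
\]
Induction gives $a_n\le3\cdot2^{-n}$. Since $\sum_{l<n}16^{n-l}\cdot4\cdot128^l\le128^n$, one sample of $Z_n(t,x)$ uses at most $128^n$ values of $H$. Choose $2^n$ of order $K/\e$, and average $H(t,x,Z_n(t,x))$ over $K\e^{-2}$ independent samples with $(t,x)$ uniform. Chebyshev's inequality gives the required accuracy. Each value of $H$ takes $K\e^{-6}$ evaluations, so the total is $K\e^{-15}$. \qed

\section{Construction of the Games}\label{sec:con}

Estimate \eqref{lip} fails for non-zero-sum games, because a tiny change in one player's incentive can change the other player's reward substantially. We now exploit this fact.

Let $q\ge100$ be prime, let $\FF=\{0,\dots,q-1\}$ be the field with $q$ elements, and let $n\ge1$ and $3n+8\le d\le q$. A {\em recurrence} is a sequence of polynomials $F_0,\dots,F_R:\FF^n\to\FF$ of total degree at most $q-2$, with $1\le R\le q$ and
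\begin{equation}\label{rec}
F_\ell(y)=\Psi_\ell\Bigl(y,\ \sum_{j\in\FF}\lambda_{\ell j}(y)\,F_{\ell-1}(\pi_{\ell j}(y))\Bigr).
\end{equation}
The maps $\Psi_\ell:\FF^{n+1}\to\FF$, $\lambda_{\ell j}:\FF^n\to\FF$, and $\pi_{\ell j}:\FF^n\to\FF^n$ are arbitrary.

\begin{thm}\label{sim}
There are $K_1=K_1(r)$ and $\nu=q^{-K(r)}$ such that every recurrence determines an elementary game in $\mathcal G_d$ with the following properties.
\begin{itemize}
\item[\rm(a)] If $\e\le q^{-K_1}$, the first component of every $\e$-solution lies within $\nu/4$ of $\nu q^{-n}\#\{y:F_R(y)=1\}$.
\item[\rm(b)] The data at a point are determined by at most one value of $F_0$ and a bounded number of values of $\Psi,\lambda,\pi$. Given access to these maps, the data can be computed within $2^{-k}$ in time polynomial in $d$, $\log q$, and $k$.
\end{itemize}
\end{thm}

Throughout this section we use the backward time $s=1-t$ and the parameters
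\[
B=q^5,\quad \eta=q^{-19},\quad \tau=q^{-70},\quad L=\tau^{-2},\quad M=L^4,\quad \Lambda=4LM,\quad M_1=28LM .
\]
We write $\cl(v)=\min(1,v^+)$ and $\psi(v)=\sgn(v)\cl(|v|-B)$.

\subsection{Representation of a Recurrence by a Program}
The {\em digits} of $x\in[0,1)^d$ are $\xi_i=\lfloor qx_i\rfloor\in\FF$. They divide the torus into cells, and a {\em cell function} is a function of $\xi$. Let $A_i$ denote integration over $x_i$, and put $A_I=\prod_{i\in I}A_i$. We use three kinds of instructions on cell functions.
\begin{itemize}
\item A {\em shear} in coordinate $i$ maps $w$ to $w(\xi+\varsigma(\xi)e_i)$, where $\varsigma(\xi)\in\FF$ does not depend on $\xi_i$.
\item An {\em average} maps $w$ to $A_iw$.
\item A {\em ramp} maps $w$ to $\cl(\alpha w+\beta)$, where $\alpha\in[1,q^4]$ is constant and $\beta$ is a cell function with $|\beta|\le q^4$.
\end{itemize}
We call $\alpha$ the {\em gain}. Shears and averages have gain one.

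Group the digits into three blocks $y,z,z'\in\FF^n$, five single digits $c,c',j,\kappa,\sigma$, and three digits coding an integer $\iota\in[0,q^3)$. Any remaining digits are unused. Let $I$ be the set of coordinates of $z,z',c$.

{\em Round $\ell$} transforms $\one\{F_{\ell-1}(z)=c\}$ into $\one\{F_\ell(y)=c'\}$. It relies on the identity
\begin{equation}\label{line}
F(y)=-\sum_{\kappa\ne0}F(y+\kappa z')\qquad(\deg F\le q-2),
\end{equation}
which holds because $\sum_{\kappa\in\FF}\kappa^i=0$ for $0\le i\le q-2$. The round consists of the following instructions.
\begin{enumerate}
\item Average over every coordinate outside $I$. The function does not change.
\item Apply the $n$ shears $z\mapsto z+\kappa z'+\pi_{\ell j}(y)$, and then the $n$ shears $z'\mapsto z'-\kappa^{-1}z$, with $0^{-1}=0$. For $\kappa\ne0$, the result is $\one\{F_{\ell-1}(\pi_{\ell j}(y)+\kappa z')=c\}$.
\item Let $\mu\in\{0,\dots,q-1\}$ be the residue of $-\lambda_{\ell j}(y)c$. Apply the ramp with $\alpha=1$ and with $\beta+1$ equal to $0$ if $\kappa=0$, to $\mu/q$ if $\kappa\ne0$ and $\sigma=0$, and to $1-\mu/q$ otherwise. This multiplies the indicator by $\beta+1$.
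\item Average over $j,\kappa,c$. The result is $q^{-4}\Sigma$ for $\sigma=0$ and $q^{-4}(q^3-q^2-\Sigma)$ for $\sigma\ne0$. Here $\Sigma=\Sigma(y,z')$ is an integer in $[0,q^3)$. By \eqref{line}, it is congruent modulo $q$ to the sum in \eqref{rec}.
\item Apply the ramp with $\alpha=q^4$, taking $\beta=1-\iota$ for $\sigma=0$ and $\beta=1+\iota-q^3+q^2$ otherwise. This gives $\one\{\Sigma\ge\iota\}$ and $\one\{\Sigma\le\iota\}$, respectively. Average over $\sigma$. The result is $1$ if $\Sigma=\iota$ and at most $1-1/q$ otherwise.
\item Apply the ramp with $\alpha=q$ and $\beta=\one\{\Psi_\ell(y,\iota\bmod q)=c'\}-q$. Average over the digits of $\iota$. The result is $q^{-3}\one\{F_\ell(y)=c'\}$.
\item Average over every coordinate in $I$. The function does not change.
\item Apply the ramp with $\alpha=3q^3$ and $\beta=-1$.
\end{enumerate}
A round has $d+2n+11\le3d$ instructions. Items 1 and 7 serve only to remove errors.

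The {\em program} starts from zero and loads $\one\{F_0(z)=c\}$ by a ramp of gain one. It then performs the $R$ rounds, exchanging the roles of $(y,c')$ and $(z,c)$ between rounds. It closes with the ramp $\cl(w-\one\{c'\ne1\})$, the average over $c'$, and the ramp $\cl(qw)$. Its output is $w_*=\one\{F_R(y)=1\}$.

\subsection{Stability of the Associated Equation}
Assign to each instruction a time interval of length $\tau$, called a {\em phase}. Precede it by an {\em idle phase} of the same length, which represents the identity. There are at most $6dq+8$ phases, so they fit into $[0,1]$. Define $a(s,x)$ and $\Phi(s,x,v)$ to be zero except in the following cases.
\begin{itemize}
\item For a shear, $a=\varsigma(\xi)/(q\tau)$.
\item For an average over $x_i$, $a=Lx_{i'}$, where $i'\ne i$ is fixed and $x_{i'}\in[0,1)$.
\item For a ramp, $\Phi$ equals $3\tau^{-1}(\log\alpha)v$, $3\tau^{-1}\beta$, and $-L(v-\cl(v))$ on the successive thirds of the phase.
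\end{itemize}
Let $\mathbf e(s)=e_i$ during a shear or an average in coordinate $i$, and $\mathbf e(s)=e_1$ during ramps, at $s=0$, and after the program. During idle phases, let $\mathbf e$ move along a segment with a fixed piecewise polynomial profile that makes it $C^r$. Then $|\mathbf e|\le1$, $|a|\le L$, $|\Phi|\le L(1+|v|)$, and $\Phi$ is $L$-Lipschitz in $v$.

\begin{defn}\label{run}{\rm
A function $v\in\bigcap_{p<\infty}W^{1,2}_p([0,1]\times\TT^d)$ with $v(0)=0$ {\em runs the program} if
\[
\partial_sv=\tfrac12\Delta v+a\,\mathbf e\cdot\nabla v+\Phi(s,x,v)-\Lambda\psi(v)+\rho,
\]
where $\iint|\rho|\,dx\,ds\le\eta$, and if $\|(|v(s)|-B-1)^+\|_1\le\eta$ for all $s$.}
\end{defn}

In a given phase, let $Q_s$ be the semigroup of $\frac12\Delta+a\,\mathbf e\cdot\nabla$. It equals $P_s$ for ramps and idle phases. In the other cases $a$ does not depend on $x_i$, and
\begin{equation}\label{flow}
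Q_sg(x)=\ex\,g\Bigl(x+W(s)+e_i\int_0^sa(x+W(s'))\,ds'\Bigr).
\end{equation}
For a fixed path $W$, the map in \eqref{flow} translates $x_i$ by an amount that depends only on the other coordinates, and then translates the whole torus. Hence $Q_s$ preserves Lebesgue measure, and
\begin{equation}\label{commute}
A_IQ_\tau=P_\tau A_I\qquad\text{if }i\in I.
\end{equation}
Define the {\em kernel} $\KK$ of the phase as $A_iP_\tau$ for an average over $x_i$, and as $Q_\tau$ otherwise.

\begin{lem}\label{phase}
Let $v$ run the program. Consider a phase $[s_0,s_0+\tau]$ with instruction $T$, gain $\alpha$, and kernel $\KK$. Let $w$ be a cell function with $|w|\le2$, and let $g$ be Borel with $0\le g\le q^{11}$. For either choice of sign,
\[
\bigl\|(\pm(v(s_0)-w)-g)^+\bigr\|_1\le\gamma
\quad\Longrightarrow\quad
\bigl\|(\pm(v(s_0+\tau)-Tw)-\alpha\KK g)^+\bigr\|_1\le\alpha(\gamma+2\eta).
\]
\end{lem}

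\para{Proof.} Shift time so that $s_0=0$.

\underline{Step 1}: Let $\widetilde w$ solve $\partial_s\widetilde w=\frac12\Delta\widetilde w+a\,\mathbf e\cdot\nabla\widetilde w+\Phi(s,x,\widetilde w)$ with $\widetilde w(0)=w$. By the maximum principle, $|\widetilde w|\le3q^4\le B$, so $\psi(\widetilde w)=0$. The difference $v-\widetilde w$ solves a linear equation with source $\rho$ and a bounded potential. Since $\psi$ is nondecreasing, this potential is at most $3\tau^{-1}\log\alpha$ on the first third of a ramp, and at most zero elsewhere. The Feynman--Kac formula gives, for $0\le s\le\tau$,
\begin{equation}\label{fk}
\pm(v-\widetilde w)(s)\le\alpha Q_s\bigl(\pm(v(0)-w)\bigr)^++\alpha\int_0^sQ_{s-s'}|\rho(s')|\,ds'.
\end{equation}
It is thus enough to prove
\begin{equation}\label{goal}
\|\widetilde w(\tau)-Tw\|_1\le\alpha\eta/2,\qquad\|Q_\tau g-\KK g\|_1\le\eta/2 .
\end{equation}

\underline{Step 2}: Let $x$ be uniform. The expected range of a coordinate of $W$ on $[0,\tau]$ is at most $2\sqrt\tau$. Hence $x+W$ leaves the cell of $x$ during the phase with probability at most $2dq\sqrt\tau\le\varpi:=2q^{-33}$. For a shear or an idle phase, \eqref{flow} gives $\|\widetilde w(\tau)-Tw\|_1\le4\varpi$.

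For a ramp, solve $\partial_s\widehat w=\Phi(s,x,\widehat w)$ with $\widehat w(0)=w$ in each cell. Then $|\widehat w|\le B$ and $|\widehat w(\tau)-Tw|\le Be^{-L\tau/3}$. Inside a cell, $\widehat w$ solves the same parabolic equation as $\widetilde w$. The Feynman--Kac formula, stopped on leaving the cell, gives $\|\widetilde w(\tau)-\widehat w(\tau)\|_1\le2B\alpha\varpi$. This proves \eqref{goal} except for averages.

\underline{Step 3}: For an average, the integral in \eqref{flow} at $s=\tau$ equals
\[
L\tau x_{i'}+L\int_0^\tau W_{i'}(s')\,ds'
\]
unless $x+W$ leaves its cell. Given $x$ and $W(\tau)$, this expression is normal with variance $L^2\tau^3/12=1/(12\tau)$. Its density modulo one differs from $1$ by at most the total variation of the normal density, which is less than $4\sqrt\tau$. Consequently,
\[
\|Q_\tau g'-A_iP_\tau g'\|_1\le(2\varpi+4\sqrt\tau)\|g'\|_\infty\le3\varpi\|g'\|_\infty
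\]
for every bounded $g'$. Apply this to $g$ and to $w$, and use $\|P_\tau w-w\|_1\le4\varpi$. Since $3\varpi q^{11}\le\eta/2$, we obtain \eqref{goal}. \qed

\medskip
The gains of a round multiply to $3q^8$, so a direct iteration of this lemma would give an error exponential in $R$. The next lemma shows that the error does not accumulate.

\begin{lem}\label{round}
Let $v$ run the program. At the end of round $\ell$, we have $\|v-\one\{F_\ell(y)=c'\}\|_1\le q^{-9}$. Moreover, $|\int v(1,x)\,dx-\int w_*\,dx|\le q^{-7}$.
\end{lem}

\para{Proof.} After loading, the error is at most $8\eta\le q^{-9}$ by Lemma \ref{phase} with $g=0$. Suppose that $\|v-w\|_1\le q^{-9}$ at the start of a round, where $w$ is the exact input. Put $g_0=\min(|v-w|,B+2)$. Since $|v-w|-g_0\le(|v|-B-1)^+$, the hypothesis of Lemma \ref{phase} holds for both signs with $g=g_0$ and $\gamma=\eta$.

Apply that lemma to every phase before the last ramp. The function $g$ never exceeds $q^5(B+2)\le q^{11}$, and it ends as
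\[
q^5\,\KK_N\cdots\KK_1g_0,
\]
where $\KK_1,\dots,\KK_N$ are the kernels of these phases. Item 7 contributes a factor $A_I$ to this product. This factor commutes with $P_\tau$ and with every $A_i$. All shears act on coordinates in $I$, so \eqref{commute} lets us move $A_I$ to the right until it meets the factor $A_{I^c}$ from item 1. Therefore the product is the {\em constant}
\[
q^5\int g_0\,dx\le q^{-4}\le\tfrac13q^{-3}.
\]

Let $w'=q^{-3}\one\{F_\ell(y)=c'\}$. For the last ramp, apply Lemma \ref{phase} with $g=0$ and with the cell function $w'\pm\frac13q^{-3}$. The ramp maps both of these functions to $\one\{F_\ell(y)=c'\}$, so the inherited error disappears. The round has at most $6d$ phases. Adding the bounds for the two signs, the new error is at most
\[
2\cdot3q^8(1+12d)\eta\le78q^{-10}\le q^{-9}.
\]
This completes the induction.

Lemma \ref{phase} with $g=0$ bounds the error after the closing instructions by $2q(q^{-9}+12\eta)$. Afterwards $a=\Phi=0$, and the argument for \eqref{fk} shows that $v$ stays within $3q^{-8}$ in $L^1$ of the heat flow of $w_*$. That flow preserves the integral. \qed

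\subsection{An Imitation Game}
Let $G_1,G_2$ be continuous functions of $(s,x,\pp)\in[0,1]\times\TT^d\times\rr^3$. Assume that they are Lipschitz in $\pp$ with constant $K_G\ge1$, and that $|G_k|\le M_1/4$ for $\pp\in M_1U$. For $0<\theta\le1/100$ and $\nu>0$, consider the game
\begin{equation}\label{game}
\begin{aligned}
b&=\theta\bigl(u_1\mathbf e(s)+(u_2+u_3')e_1\bigr),\\
f_1&=\nu\Bigl[G_1(s,x,M_1u')-\tfrac12\theta M_1\bigl(u_1^2+u_2^2+(u_3-u_3')^2\bigr)\Bigr],\\
f_2&=\nu\Bigl[G_2(s,x,M_1u)-\tfrac12\theta M_1\bigl((u_1'-u_1)^2+(u_2'-u_2)^2+(u_3')^2\bigr)\Bigr].
\end{aligned}
\end{equation}
In the static game, the optimal $u_1,u_2,u_3'$ do not depend on the opponent, and the other three coordinates copy them. The unique equilibrium has $u=u'$, equal to $(\mathbf e\cdot p^1,e_1\cdot p^1,e_1\cdot p^2)/(\nu M_1)$ truncated to $U$. Thus the game is elementary.

\begin{lem}\label{imit}
Let $(m_1,m_2)$ be an $\e$-equilibrium of \eqref{game}. Let $\nu v_k(s,x)$ be the value of player $k$'s best reply from time $1-s$ and state $x$. Put
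\[
\pp=(\mathbf e\cdot\nabla v_1,\ \partial_1v_1,\ \partial_1v_2),\qquad
\zeta=8\theta M_1+3K_GM_1\bigl(\e/(\nu\theta)\bigr)^{1/4}.
\]
Then $v_k(0)=0$ and
\[
\partial_sv_k=\tfrac12\Delta v_k+G_k(s,x,\pp)+\rho_k,\qquad\|\rho_k\|_2\le\zeta .
\]
Moreover, player 1's mean action $\bar u$ satisfies $\|M_1\bar u-\pp\|_2\le\zeta$. Both norms are taken over $[0,1]\times\TT^d$.
\end{lem}

\para{Proof.} The function $v_k$ solves the Bellman equation against the opponent's Markov strategy. This is a heat equation whose source is bounded by $M_1/4+3\theta|\nabla v_k|+\frac92\theta M_1$. By \eqref{heat}, $\|\nabla v_k\|_\infty$ is at most twice the supremum of the source. Hence $\|\nabla v_k\|_\infty\le M_1$.

Put $\widehat p=\pp/M_1\in U$, and let $\bar u'$ be player 2's mean action. The unconstrained maximizers in the Bellman equations are
\[
u^*=(\widehat p_1,\widehat p_2,\bar u_3'),\qquad u'^*=(\bar u_1,\bar u_2,\widehat p_3).
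\]
They lie in $U$ and define Markov best replies. Let $Y_1=\int|u-u^*|^2dm_1$ and $Y_2=\int|u'-u'^*|^2dm_2$. By It\^o's formula and completion of the square, player $k$ gains exactly $\frac12\nu\theta M_1\ex\int_0^1Y_k\,dt$ from the best reply. Here the expectation is under $(m_1,m_2)$, and the gain is at most $\e$.

By Jensen's inequality,
\[
Y:=\int|u-\widehat p|^2dm_1+\int|u'-\widehat p|^2dm_2\le4(Y_1+Y_2).
\]
Thus $\ex\int_0^1Y\,dt\le16\e/(\nu\theta M_1)\le\e/(\nu\theta)$. Also $Y\le24$. Without drift, $X(t)$ is uniform for every $t$. The density of the driftless law with respect to the equilibrium law has second moment at most $\exp(9\theta^2)$. The Cauchy--Schwarz inequality yields
\[
\iint Y\,dx\,ds\le5\bigl(\e/(\nu\theta)\bigr)^{1/2}.
\]
In the Bellman equation, the drift term and the quadratic cost together are at most $8\theta M_1$ in absolute value. The remaining term differs from $G_k(s,x,\pp)$ by at most $K_GM_1\sqrt Y$. Finally, $|M_1\bar u-\pp|\le M_1\sqrt Y$. \qed

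\subsection{Proof of Theorem \ref{sim}}
The actions reveal only derivatives of the value functions, whereas Definition \ref{run} also involves $v$ itself. We recover $v_1$ by making $v_2$ nearly a known multiple of it.

\underline{Step 1}: We define the data. Let $\langle\cdot\rangle$ denote truncation to $[-M,M]$, and put
\[
G(s,x,p,v)=a\langle p\rangle+\Phi(s,x,\langle v\rangle)-\Lambda\psi(v),\qquad
\varphi(s,x)=\tfrac1{100}e^{-2\pi^2s}\sin2\pi x_1 .
\]
Then $|G|\le7LM=M_1/4$, and $G$ is $2\Lambda$-Lipschitz in $(p,v)$. Also $\partial_s\varphi=\frac12\Delta\varphi$ and $|\partial_1\varphi|\le1/10$.

Let $\chi(s,x)\in[0,1]$ be a product of one-dimensional cutoffs. It vanishes within distance $L^{-13}$ of the cell faces, of the zeros of $\cos2\pi x_1$, and of the times in $(\tau/3)\mathbb Z$. It equals one beyond twice that distance. Let $\widetilde G$ be $\chi$ times the convolution of $G$ in $(p,v)$ with a product probability kernel of width $L^{-13}$. We use fixed piecewise polynomial $C^r$ profiles for the cutoffs and the kernel. The set $\{\chi\ne1\}$ has measure at most $16L^{-13}/\tau$, so
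\begin{equation}\label{moll}
\Bigl\|\sup_{p,v}|\widetilde G-G|\Bigr\|_2\le4\Lambda L^{-13}+28LM(L^{-13}/\tau)^{1/2}\le\tau .
\end{equation}
Define
\[
G_1(s,x,\pp)=\widetilde G\Bigl(s,x,p_1,\frac{p_3-\varphi p_2}{\partial_1\varphi}\Bigr),\qquad G_2=\varphi G_1-p_2\,\partial_1\varphi,
\]
with $G_1=0$ where $\chi=0$. Both functions are bounded by $M_1/4$ on $M_1U$.

On the support of $\chi$ we have $|\partial_1\varphi|\ge L^{-13}/K$. Since $d\le q$, we may take $K_G=q^K$. For the same reasons, the derivatives up to order $r$ of $\mathbf e$, and of $G_1,G_2$ on $M_1U$, are at most $q^K$. Choose $\theta$, then $\nu$, and then $q^{-K_1}$ as negative integer powers of $q$, with exponents depending only on $r$, so that \eqref{game} belongs to $\mathcal G_d$ and
\begin{equation}\label{small}
K_G\zeta\le\tau,\qquad\e\le\nu/16\qquad\text{whenever }\e\le q^{-K_1}.
\end{equation}
The data at $(s,x)$ are explicit expressions in the current instruction, evaluated at the digits of $x$. Only the loading instruction involves $F_0$. This proves (b).

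\underline{Step 2}: Take an $\e$-equilibrium, apply Lemma \ref{imit}, and write $v=v_1$ and $E=v_2-\varphi v$. The choice of $G_2$ gives
\[
\partial_sE-\tfrac12\Delta E=\rho_2-\varphi\rho_1,\qquad E(0)=0 .
\]
By \eqref{heat} and Young's convolution inequality, $\|\nabla E\|_2\le3\zeta$. Since $\partial_1E=p_3-\varphi p_2-v\,\partial_1\varphi$, we have
\begin{equation}\label{read}
\|p_3-\varphi p_2-v\,\partial_1\varphi\|_2\le3\zeta .
\end{equation}
Replace $p_3$ by $\varphi p_2+v\,\partial_1\varphi$ in $G_1$. By \eqref{moll} and \eqref{small},
\begin{equation}\label{scalar}
\partial_sv=\tfrac12\Delta v+G(s,x,\mathbf e\cdot\nabla v,v)+\rho_0,\qquad\|\rho_0\|_2\le\zeta+3K_G\zeta+\tau\le5\tau .
\end{equation}

\underline{Step 3}: We remove the truncations. Test \eqref{scalar} with $g=\sgn(v)(|v|-B-1)^+$. Where $g\ne0$, we have $gG\le|g|(3LM-\Lambda)\le0$. Hence
\[
\tfrac12\tfrac{d}{ds}\|g(s)\|_2^2\le\|g(s)\|_2\|\rho_0(s)\|_2 .
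\]
It follows that $\|g(s)\|_2\le5\tau\le\eta$ and $\|v(s)\|_2\le2B$ for all $s$.

Next test \eqref{scalar} with $v$. Since $v\psi(v)\ge0$,
\[
vG\le\tfrac14|\nabla v|^2+L^2v^2+L|v|(1+|v|).
\]
Therefore $\iint|\nabla v|^2\le25L^2B^2$. Using $|\langle p\rangle-p|\le p^2/M$, we see that the residual in Definition \ref{run} satisfies
\[
\iint|\rho|\,dx\,ds\le5\tau+\frac LM\,(25L^2B^2+4B^2)\le\eta .
\]
Thus $v$ runs the program.

Player 1's equilibrium payoff lies within $\e$ of the best-reply payoff $\nu\int v(1,x)\,dx$. By Lemma \ref{round}, the first component of an $\e$-solution lies within $2\e+\nu q^{-7}\le\nu/4$ of $\nu\int w_*\,dx$. This proves (a). \qed

\section{Examples and Lower Bounds}\label{sec:exam}

We take $K_0\ge3K_1$. When $F_R$ is constant, Theorem \ref{sim} shows that comparing the first component of an $\e$-solution with $\nu/2$ decides whether $F_R=1$.

\subsection{Summation of a Polynomial}
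\para{Proof of the lower bound in Theorem \ref{main}(i).}
Let $n=\lfloor(d-8)/3\rfloor\ge d/13$. Choose a prime $q$ between $\frac12\e^{-1/K_1}$ and $\e^{-1/K_1}$. Then $q\ge d^2\ge100$ and $q\ge\e^{-1/(2K_1)}$. Let $\mathcal E\subset\FF$ have $k=\lceil\sqrt q\rceil$ elements. Let $\mathcal P$ be the space of polynomials in $n$ variables with degree at most $2(k-1)$ in each variable. Their total degree is at most $2n\sqrt q\le q-2$.

For $F_0\in\mathcal P$, the formula
\[
F_\ell(y)=\sum_{j\in\mathcal E}F_{\ell-1}(y_1,\dots,y_{\ell-1},j,y_{\ell+1},\dots,y_n),\qquad1\le\ell\le n,
\]
defines a recurrence whose last term is the constant $\sum_{y\in\mathcal E^n}F_0(y)$. Let $\mathcal P_i$ consist of the $F_0$ for which this sum is $i$. By Theorem \ref{sim}, an algorithm for the game distinguishes $\mathcal P_0$ from $\mathcal P_1$. Each of its evaluations can be answered with one value of $F_0$.

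Let $\mathcal Y\subset\FF^n$ have fewer than $k^n$ points. By counting dimensions, some nonzero polynomial $\Theta$ of degree less than $k$ in each variable vanishes on $\mathcal Y$. It is nonzero at some $y_0\in\mathcal E^n$. Multiply $\Theta/\Theta(y_0)$ by the Lagrange polynomial of $y_0$ on $\mathcal E^n$. This gives $\Theta_{\mathcal Y}\in\mathcal P_1$ that vanishes on $\mathcal Y$.

Now draw $i\in\{0,1\}$ and then $F_0\in\mathcal P_i$ uniformly. Fix the random choices of an algorithm that reads fewer than $k^n$ values. Consider any transcript, with query set $\mathcal Y$. Adding $\Theta_{\mathcal Y}$ is a bijection from the members of $\mathcal P_0$ that produce this transcript to the members of $\mathcal P_1$ that produce it. Hence the transcript is independent of $i$, and the success probability is $1/2$. We conclude that
\[
\mathrm{cost}(d,\e)\ge k^n\ge q^{d/26}\ge\e^{-d/(52K_1)}.
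\]
This completes the proof. \qed

\subsection{Quantified Formulas}
For bits with sum $\mathsf s$, conjunction and disjunction are given by the polynomials $\Psi_\wedge(\mathsf s)=\mathsf s(\mathsf s-1)/2$ and $\Psi_\vee(\mathsf s)=\mathsf s(3-\mathsf s)/2$.

\para{Proof of hardness in Theorem \ref{comp}(i).}
Deciding a quantified 3-CNF formula is PSPACE-complete \cite{AB}. Suppose the formula has $n$ variables and $k$ clauses. Let $F_0$ be the product of the cubic polynomials that represent the clauses. Following \cite{She}, use the operations
\[
F\mapsto(1-y_i)F|_{y_i=0}+y_iF|_{y_i=1},\qquad
F\mapsto\Psi\bigl(F|_{y_i=0}+F|_{y_i=1}\bigr),\quad\Psi\in\{\Psi_\wedge,\Psi_\vee\}.
\]
The first makes $F$ affine in $y_i$ without changing it on $\{0,1\}^n$. The second eliminates a quantifier. Eliminate the quantifiers from the inside out, applying the first operation to all variables before each elimination.

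Both operations have the form \eqref{rec}. There are $R=n(n+1)$ steps, all degrees are at most $3k+3n$, and $F_R$ is the truth value of the formula. Take $d=3n+8$, a prime $q\ge\max(100,d,R,3k+3n+2)$ of polynomial size, and $\e=q^{-\lceil K_0\rceil}$. By Theorem \ref{sim}(b), a circuit presenting the game can be written in polynomial time. Any $\e$-solution decides the formula. \qed

\para{Proof of Theorem \ref{comp}(iii).}
The words of a given length in a PSPACE language are described by a quantified formula of polynomial size with free variables \cite{AB}. Repeat the last construction without eliminating those variables. Then $F_R$ gives membership at Boolean points. Take an $\e$-equilibrium with a small circuit for $\bar u$.

Choose $(s,x)$ uniformly, with $s$ in the idle phase after round $R$. Lemma \ref{round} and \eqref{fk} give
\[
\ex\bigl|v(s,x)-\one\{F_R(y)=c'\}\bigr|\le2q^{-9}.
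\]
By Lemma \ref{imit}, \eqref{small}, and \eqref{read}, the computed value of $M_1(\bar u_3-\varphi\bar u_2)$ differs from $v\,\partial_1\varphi$ by at most $6\sqrt\tau$ in root mean square. Also $|\partial_1\varphi|\ge q^{-6}$ outside an event of probability $q^{-5}$. Dividing and rounding, we obtain a randomized circuit of polynomial size that computes $\one\{F_R(y)=c'\}$ at uniform $(y,c')$ with error probability at most $2q^{-5}$.

Given any $y_0$, choose $z'$ uniformly and run this circuit at $(y_0+\kappa z',c')$ for all $\kappa\ne0$ and all $c'$. With probability at least $1-2q^{-3}$, all answers are correct, and \eqref{line} gives $F_R(y_0)$. Majority voting reduces the error probability below $2^{-n}$. Some fixed choice of the random bits then works for all Boolean inputs. \qed

\subsection{Circuit Evaluation}
\para{Proof of Theorem \ref{comp}(ii).}
Evaluating a monotone circuit with gates of fan-in two is P-complete \cite{Go}. Number its nodes $0,\dots,k-1$. Node $i$ has predecessors $i_1,i_2$ and polynomial $\Psi^{(i)}\in\{\Psi_\wedge,\Psi_\vee\}$. Regard an input node as a disjunction of itself with itself. Take $n=1$, $d=11$, and a prime $q\ge\max(100,3k+2)$ of size $O(k)$.

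Let $\mathcal L_i$ be the Lagrange polynomials of the nodes. Let $F_0$ interpolate the input bits at the input nodes and zero at the others. For $1\le\ell\le k$, put
\[
F_\ell(y)=\sum_i\mathcal L_i(y)\,\Psi^{(i)}\Bigl(\sum_j\mathcal L_j(y)\bigl(F_{\ell-1}(j_1)+F_{\ell-1}(j_2)\bigr)\Bigr).
\]
This has the form \eqref{rec} and degree at most $3k$. Each step updates all nodes simultaneously, so $F_k$ takes the correct value at every node. Let $F_{k+1}$ be the constant value of $F_k$ at the output node, and let $\e=q^{-\lceil K_0\rceil}$.

The tables of $F_0,\Psi,\lambda,\pi$ consist of sums and products modulo $q$, so they are computable in NC. The table of the game has polynomially many entries. By Theorem \ref{sim}(b), each entry is then computable in time polynomial in $\log q$. Thus the reduction is in NC, and any $\e$-solution gives the value of the circuit. \qed

\section{Concluding Remarks}\label{sec:rem}

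For the class $\mathcal G_d$, the three obstacles reported in \cite{BCJY} have different answers. The exponential dependence on the dimension belongs to the problem. So does the limit on parallel acceleration, unless $\mathrm P=\mathrm{NC}$. The memory requirement can be made polynomial at the price of recomputation. Smoothness of a fixed order, nondegenerate noise, and explicit static equilibria do not suffice for an efficient method. Further quantitative structure, such as \eqref{lip}, is needed.

We have not optimized the constants, and $c_0$ is very small, so the bounds are asymptotic statements. The Markov property of the strategies is used in Lemma \ref{round}, where the error must be a function of the current state in order to be averaged away. We do not know whether some history-dependent $\e$-equilibrium can always be found at polynomial cost. The sharp exponent in Theorem \ref{main}(i), and the least dimension in Theorem \ref{comp}(ii), also remain open.

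\end{document}
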